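# Ville's Inequality Out of Order: The Price of Late Labels under Certified Adaptive Refresh

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubey and Huo (2026) monitor a conformal question-answering service with one betting wealth process. They prove that its alarm survives adaptive refreshes when labels are immediate, and survives exogenous label delays when the system is frozen. We show that these two guarantees cannot be merged, and we determine what replaces them.

Suppose labels return through $k$ first-in-first-out queues, at times that may depend on the outcomes. With correct certificates, the worst-case probability that the wealth ever reaches $x$ is exactly

$$\frac1x\sum_{j=0}^{k-1}\frac{(\log x)^j}{j!}.$$

This value is approached even with i.i.d. questions and a timetable fixed in advance. Our main lower bound covers every monitor. Keeping false alarms below $\delta$ under outcome-dependent delays takes $\{\log(1/\delta)+(k-1)\log\log(1/\delta)\}/I+O(1)$ labels in the worst case, where $I$ is the information per label. Raising the alarm threshold according to the formula attains this cost. We also find the sharp order of the false-alarm probability for bounded delays and for fixed stakes.

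## 1 Introduction

**Motivating application.** A federated retrieval service returns an answer set at once, but learns whether the set missed only after someone adjudicates the question. With several adjudicators, say one per retrieval node, verdicts come back in a different order from the questions. A wrong answer may also take longer to adjudicate than a right one. Meanwhile the operator keeps changing the system.

**The challenge.** Ville's inequality bounds the maximum of a product of fair bets, multiplied in the order they were placed. With late labels the monitor multiplies them in the order they arrive. The rearranged product need not be a supermartingale.

**State of the art.** Dubey and Huo (2026), cited below as DH, bound the false-alarm probability by $\delta_e+\delta_{\rm cal}$ under adaptive refresh (their Theorem 4.2). Their Corollary 4.3(e) allows late labels for one state, independent misses and delays independent of the misses. They exclude adaptive state changes from that corollary and leave outcome-dependent missingness open. Other work treats a fixed lag or labels chosen by the monitor (Appendix B). We know of no earlier sharp bound for rearranged bets, and no lower bound for monitors facing outcome-dependent queues.

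**What we prove.** The table gives the worst-case false-alarm probability at threshold $x$ when certificates are correct. Theorem 2 then shows that changing the monitor does not avoid the cost in the first row.

| Label arrival | Bets | Worst case | Result |
|---|---|---|---|
| $k$ queues, arbitrary timing | any | $x^{-1}\sum_{j<k}(\log x)^j/j!$ | Theorems 1, 3(a) |
| $k$ queues, fixed timetable | any | the same | Theorem 3(a) |
| Fixed timetable needing infinitely many queues | any | $1$ | Theorem 3(b) |
| Fixed timetable, delays at most $D$ (large $D\le\sqrt x$) | any | $\Theta(D\min\{D,\log x\}/x)$ | Theorem 3(c) |
| Fixed timetable, adaptive refresh | fixed stake fraction | $\Theta((\log x)/x)$ | Theorem 4 |

**What is borrowed and what is new.** The model and the treatment of failed certificates come from DH. For independent queues, Theorem 1 is Ville's inequality followed by Fisher's combination of p-values. Its extension to dependent queues uses a multivariate form of the lookback martingales of Azéma and Yor (1979) and Dawid et al. (2011). The main new results are the lower bounds. The central one is Lemma A.2, which shows how closely harmless data can imitate harmful data through timing alone.

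**Organization.** Section 2 sets up the model and Section 3 gives the corrected alarm. Section 4 states the results and Section 5 evaluates them numerically. All proofs are in Appendix A.

## 2 Problem formulation

**The deployment null.** As in DH, information is nested as $\mathcal F_{t-1}\subseteq\mathcal F_t^{\rm pre}\subseteq\mathcal F_t$. The miss $M_t\in\{0,1\}$ of query $t$ is $\mathcal F_t$-measurable. The allowance $b_t\in(0,1)$, the bet $\lambda_t\in[0,1/b_t]$ and the event $G_t$ that the certificate in force is correct are $\mathcal F_t^{\rm pre}$-measurable. We assume

$$\mathbf 1_{G_t}\,\mathbb E[M_t\mid\mathcal F_t^{\rm pre}]\le\mathbf 1_{G_t}b_t,
\qquad
\mathbb P\Big(\bigcup_tG_t^c\Big)\le\delta_{\rm cal}. \tag{1}$$

The second condition follows from DH's calibration budget. The fields record everything that has happened, including labels still in transit. The operators in our examples use only what the hub can observe.

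**Late labels.** The label of query $t$ arrives at time $a_t\in\{t,t+1,\dots\}\cup\{\infty\}$. The wealth available at time $u$ is

$$W_u=\prod_{t:\,a_t\le u}\xi_t,\qquad \xi_t=1+\lambda_t(M_t-b_t).$$

An *alarm at threshold $x>1$* is the event that $W_u\ge x$ for some $u$.

**Queues.** The labels *use $k$ queues* if there are $\mathcal F_t^{\rm pre}$-measurable indices $J_t\in\{1,\dots,k\}$ such that

$$s<t\ \text{ and }\ J_s=J_t\quad\Longrightarrow\quad a_s\le a_t .$$

Nothing else is assumed about arrival times. A queue may speed up, pause or stop forever in response to the labels it holds.

**Timetables.** A *timetable* is a deterministic sequence $(a_t)$. Its *depth* is the supremum of the lengths of chains $t_1<\dots<t_m$ with $a_{t_1}>\dots>a_{t_m}$.

The depth equals the least number of queues needed (Mirsky, 1971). Members of a chain need different queues. Conversely, one can take $J_t$ to be the length of the longest chain ending at $t$.

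**Scope.** Bets are fixed before the query, as in DH's main theorem. Their delay corollary keeps the state fixed and does not let bets depend on answer sets, so none of our examples contradicts it. An adjudicator who skips individual labels according to their values is outside the queue model.

## 3 Proposed method: a queue-adjusted threshold

Let $f_k$ and $T_k$ be the density and upper tail of a sum of $k$ independent standard exponentials:

$$f_k(y)=\frac{e^{-y}y^{k-1}}{(k-1)!},\qquad T_k(y)=e^{-y}\sum_{j=0}^{k-1}\frac{y^j}{j!}\qquad(y\ge0).$$

For $y<0$, put $f_k(y)=0$ and $T_k(y)=1$. Let $g_k(\delta)$ solve $T_k(g)=\delta$.

**Only the threshold changes.** Select, calibrate, certify and bet as in DH. Assign each query to a queue before serving it, and multiply its factor into the wealth when its label arrives. Raise the alarm when

$$\log W_u\ge g_k(\delta_e). \tag{2}$$

For $k=1$ this is the original threshold $1/\delta_e$.

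## 4 Theoretical guarantees

### 4.1 The adjusted alarm is valid

**Theorem 1 (Ville's inequality with $k$ queues).** *Assume (1), and suppose the labels use $k$ queues. For every $x>1$,*

$$\mathbb P(\exists u:\ W_u\ge x)\le T_k(\log x)+\delta_{\rm cal}.$$

*In particular, rule (2) has false-alarm probability at most $\delta_e+\delta_{\rm cal}$.*

**Why it holds: at worst, each queue pauses at its own peak.** The peaks are dependent, because one queue's outcomes may steer another's bets. Lemma A.1 shows that their product is stochastically no larger than a product of $k$ independent variables with tail $1/x$.

### 4.2 No monitor does better

Fix a known allowance $b$ and a harmful miss rate $p\in(b,1)$. Deal the queries to $k$ queues in rotation.

A *release rule* chooses arrival times and keeps each queue in order. At time $u$ it may use $M_1,\dots,M_u$ and private randomness. It is *blind* if it delivers infinitely many labels, one at a time, using only delivered labels and private randomness.

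A *monitor* is any randomized stopping rule that sees the delivered labels, their query indices and their arrival times.

- It is *$\delta$-valid* if, for i.i.d. $\operatorname{Bern}(b)$ misses and every release rule, it alarms with probability at most $\delta$.
- Its *cost* is the supremum, over blind rules, of the expected number of labels delivered by the alarm when misses are i.i.d. $\operatorname{Bern}(p)$.

Let $N_k(\delta)$ be the infimum of the costs of $\delta$-valid monitors. Put

$$I=\operatorname{KL}(\operatorname{Bern}(p)\,\|\,\operatorname{Bern}(b)),\qquad c=\log(p/b),\qquad \beta=(1+\sqrt c)^{2(k-1)} .$$

**Theorem 2 (Minimax label cost).** *Let $\delta'=\beta\delta<1$ and $g=g_k(\delta')$, and suppose $\delta'(g+2)\le1$. Then*

$$g-e^{\,g+1-1/\delta'}\ \le\ I\,N_k(\delta)\ \le\ g_k(\delta)+c .$$

*Rule (2), with $\delta_e=\delta$ and the constant bet $(p-b)/\{b(1-b)\}$, achieves the upper bound.*

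**Why it matters: the bounds meet in two limits.** For fixed $b,p,k$ and $\delta\to0$,

$$I\,N_k(\delta)=\log(1/\delta)+(k-1)\log\log(1/\delta)+O(1).$$

For fixed $\delta$ and $p\downarrow b$, we have $c\to0$ and $\beta\to1$. Both bounds then tend to $g_k(\delta)$, apart from the exponential term. That term tends to less than $10^{-10}$ when $\delta=.025$ and $k\le8$.

The cost is measured under blind rules. A monitor therefore pays for the possibility of outcome-dependent delays even when the actual delays ignore all undelivered outcomes.

### 4.3 Fixing the timetable in advance does not restore Ville's bound

The *transparent instance* has one frozen state, i.i.d. questions and known allowance $b$. Its answer set is empty with probability $b$ and otherwise contains the true answer. The hub thus recognizes a miss before the label arrives. Condition (1) holds with $\delta_{\rm cal}=0$.

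**Theorem 3 (Timetables).** *Fix $b\in(0,1)$ and $x>1$.*

*(a) For every $k$ and $\varepsilon>0$, some timetable of depth at most $k$ and some admissible bettor give alarm probability at least $T_k(\log x)-\varepsilon$ in the transparent instance.*

*(b) For every timetable of infinite depth, the supremum of the alarm probability over admissible bettors is $1$ in the transparent instance.*

*(c) If $b_t=b$, $\delta_{\rm cal}=0$ and the timetable has delays at most $D\ge1$, then under (1) the alarm probability is at most*

$$\frac Dx\Big(1+\min\{\log x,\ D\log(1/b)\}\Big).$$

*For $D\ge D_0(b)$ and $x\ge D^2$, this is attained up to a factor depending only on $b$.*

**Why it matters: depth decides whether any threshold works.** By Theorem 1 and part (b), a timetable admits a finite threshold valid for all admissible bettors if and only if its depth is finite.

### 4.4 Refreshing alone costs one logarithm

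The examples in Theorem 3 use specially designed bettors. The next result uses the fixed stake $\lambda_t=\kappa/b_t$, from which DH build their start-time mixture. The operator only switches between two certified states, a move their protocol permits.

**Theorem 4 (Fixed stakes).** *Fix $\kappa\in(0,1)$ and $0<b^{(1)}<b^{(2)}<1$, and let $\lambda_t=\kappa/b_t$.*

*(a) Assume (1) with all $b_t\in[b^{(1)},b^{(2)}]$. For every timetable, the alarm probability is at most $C(1+\log x)/x+\delta_{\rm cal}$, where $C$ depends only on $\kappa,b^{(1)},b^{(2)}$.*

*(b) Let questions be i.i.d., and let state $j\in\{1,2\}$ have miss rate and allowance $b^{(j)}$. Suppose that in state 1 the hub sees a label-free indicator $Z_t\in\{0,1\}$ of the question, positively correlated with $M_t$. There is $c'>0$ such that, for all large $x$, some timetable of depth two and some switching policy give alarm probability at least $c'(\log x)/x$. The policy uses only the indicators and delivered labels.*

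**Why it matters: two harmless features are harmful together.** DH show that label-free refresh triggers cost nothing with immediate labels, and that exogenous delays cost nothing with a frozen state. In combination they can inflate the false-alarm probability by an unbounded factor, however weak the indicator.

## 5 Numerical values

The table evaluates the formulas at DH's evidence budget $\delta_e=.025$, whose usual threshold is $40$. Nothing is simulated.

| Queues $k$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Worst-case false-alarm probability at threshold $40$ | .025 | .117 | .496 | .965 |
| Valid log-threshold $g_k(.025)$ | 3.69 | 5.57 | 8.77 | 14.42 |
| Minimax labels relative to one queue, as $p\downarrow b$ | 1 | 1.51 | 2.38 | 3.91 |

## 6 Conclusion

Certified adaptive refresh extends to outcome-dependent label queues once Ville's exponential tail is replaced by a Gamma tail. No smaller threshold is valid for all bettors, even with a fixed timetable. Under outcome-dependent timing, no other monitor avoids the resulting label cost.

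The hard instances for Theorem 2 have a long backlog. With a short backlog it can be cheaper to count every pending query as covered. That keeps the wealth below the in-order wealth and so preserves the threshold $1/\delta_e$. We have not determined the minimax cost as a joint function of the backlog and $k$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma A.1 (Product of peaks).** *Let $\xi_t\ge0$ be $\mathcal F_t$-measurable with $\mathbb E[\xi_t\mid\mathcal F_t^{\rm pre}]\le1$, and let $J_t\in\{1,\dots,k\}$ be $\mathcal F_t^{\rm pre}$-measurable. Put*

$$w_{j,t}=\prod_{s\le t:\,J_s=j}\xi_s,\qquad m_{j,t}=\max_{0\le s\le t}w_{j,s}.$$

*Then $\mathbb P(\exists t:\prod_jm_{j,t}\ge x\mid\mathcal F_0)\le T_k(\log x)$ for all $x>0$.*

*Proof.* Let $U_1,\dots,U_k$ be auxiliary independent uniforms on $(0,1)$. Define

$$V_t=\mathbb P_U\Big(\prod_j\max\{m_{j,t},\,w_{j,t}/U_j\}\ge x\Big),$$

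where the probability is over the $U_j$ only. Then $V_0=T_k(\log x)$, and $V_t=1$ whenever $\prod_jm_{j,t}\ge x$.

Condition on $\mathcal F_t^{\rm pre}$ and write $j=J_t$. Since $w_{j,t}/U_j\ge w_{j,t}$, replacing $m_{j,t}$ by $m_{j,t-1}$ leaves $V_t$ unchanged. Hence $V_t=\phi(\xi_t)$, where

$$\phi(z)=\mathbb P_U\big(\Pi\cdot\max\{m_{j,t-1},\,z\,w_{j,t-1}/U_j\}\ge x\big)$$

and $\Pi$ is the product of the other $k-1$ factors.

Given the other uniforms, this probability is $1$ if $\Pi m_{j,t-1}\ge x$, and is $\min\{1,z\,w_{j,t-1}\Pi/x\}$ otherwise. So $\phi$ is concave and nondecreasing. Jensen's inequality gives $\mathbb E[V_t\mid\mathcal F_t^{\rm pre}]\le\phi(1)=V_{t-1}$. Apply Ville's inequality to $V$ at level $1$. ∎

To prove the theorem, apply the lemma to $\xi_t\mathbf 1_{G_t}$, which has conditional mean at most one by (1). The labels delivered by time $u$ form an initial segment of each queue. On $\bigcap_tG_t$ we therefore have $W_u\le\prod_jm_{j,u}$. The complementary event has probability at most $\delta_{\rm cal}$. ∎

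### A.2 Proof of Theorem 2

For a binary word $\omega$, let $P(\omega)$ and $Q(\omega)$ be its probabilities under miss rates $p$ and $b$. Put $S(\omega)=\log\{P(\omega)/Q(\omega)\}$. One label raises $S$ by at most $c$.

**Upper bound.** With the stated bet, $\log W$ equals $S$ of the delivered labels. Theorem 1 gives validity. Under a blind rule the delivered labels are i.i.d., so Wald's identity bounds the cost by $\{g_k(\delta)+c\}/I$.

For the lower bound, first suppose each queue holds an infinite i.i.d. stream from the outset. A *transcript* is a finite initial sequence of delivered (queue, label) pairs.

**Lemma A.2 (Imitation by timing).** *There are a blind reading order, and an informed order that inspects the streams in advance, with the following property. For every transcript $\pi$ with label word $\omega$,*

$$\mathbb P_{b,\,\rm informed}(\pi)\ \ge\ \beta^{-1}\,T_k(S(\omega))\ \mathbb P_{p,\,\rm blind}(\pi).$$

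*Proof.* Let $\eta=\sqrt c$. Cut each stream into *rounds*, each ending when its own log-likelihood ratio first reaches or exceeds $\eta$. A complete round has height in $[\eta,\eta+c]$. At rate $p$ every round ends almost surely. At rate $b$ a round ends with probability $\theta\in(0,e^{-\eta}]$, by change of measure.

*The blind order.* Choose queues by a Pólya urn. After $n$ rounds, of which $n_j$ came from queue $j$, choose queue $j$ with probability $(n_j+1)/(n+k)$. Read one round from it and repeat. A given sequence of $n$ choices has probability

$$\frac{(k-1)!\,\prod_jn_j!}{(n+k-1)!}. \tag{3}$$

*The informed order.* At rate $b$, stream $j$ consists of $R_j$ complete rounds followed by an endless one. The $R_j$ are independent, with $\mathbb P(R_j=n)=\theta^n(1-\theta)$. Deliver all $R=\sum_jR_j$ complete rounds in a uniformly random interleaving that keeps each queue in order. Then choose one more queue by the urn rule and deliver its endless round.

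Given $R=n$, the vector $(R_j)$ is uniform over its $\binom{n+k-1}{k-1}$ possible values. Each value has $n!/\prod_jR_j!$ interleavings. So the first $n$ queue choices have law (3), and all $n+1$ choices follow the urn law.

Given $R$ and these choices, the delivered rounds are independent. The first $R$ have the rate-$b$ law conditioned to end, and the last has that law conditioned not to end.

*Comparing the two laws.* The claim is trivial for the empty transcript. Otherwise, let the last label of $\omega$ belong to round $\nu\ge1$. Let $s$ be the probability at rate $b$ that this round ends, given $\omega$, with $s=1$ if it has just ended.

The urn probability of the first $\nu$ choices is common to both laws. Splitting into the cases $R\ge\nu$ and $R=\nu-1$ gives

$$\frac{\mathbb P_{b,\,\rm informed}(\pi)}{\mathbb P_{p,\,\rm blind}(\pi)}=e^{-S(\omega)}\{sA+(1-s)B\}, \tag{4}$$

where, since $R$ is negative binomial,

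$$A=\frac{\mathbb P(R\ge\nu)}{\theta^\nu}=\sum_{j=0}^{k-1}\binom{\nu+j-1}{j}(1-\theta)^j,$$

$$B=\frac{\mathbb P(R=\nu-1)}{\theta^{\nu-1}(1-\theta)}=\binom{\nu+k-2}{k-1}(1-\theta)^{k-1}.$$

Write $S=S(\omega)$. Continue $\omega$ at rate $p$ until round $\nu$ ends, and let $Y$ be the total log-likelihood ratio at that point. Then $Y\ge S$ and $0<Y\le\nu(\eta+c)$. Change of measure gives $e^{-S}s=\mathbb E e^{-Y}$. So (4) equals

$$\mathbb E\big[e^{-Y}A+e^{-Y}B\,(e^{Y-S}-1)\big]. \tag{5}$$

Since $1-\theta\ge\eta/(1+\eta)$ and $\eta+c=\eta(1+\eta)$, we have $\nu(1-\theta)\ge Y/(1+\eta)^2$. Together with $\binom{\nu+j-1}{j}\ge\nu^j/j!$, this yields

$$e^{-Y}A\ge T_k(Y)/\beta,\qquad e^{-Y}B\ge f_k(Y)/\beta .$$

Finally, $f_k(y)\le e^{Y-y}f_k(Y)$ for all $y\le Y$. Therefore

$$T_k(S)=T_k(Y)+\int_S^Yf_k(y)\,dy\le T_k(Y)+f_k(Y)(e^{Y-S}-1).$$

Thus (5) is at least $T_k(S)/\beta$. ∎

**The informed order can be made causal.** Fix a $\delta$-valid monitor of finite cost $N$, and an integer $n$. Deliver the $i$-th label at time $k(n+i)$, by which each queue has received $n+i$ queries. With these times fixed, the transcript determines everything the monitor sees.

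Before the first delivery, a release rule knows the first $n$ entries of every stream. It extends them with privately simulated $\operatorname{Bern}(b)$ entries and follows the informed order for $n$ deliveries. These deliveries use only true entries and have the law in Lemma A.2. Afterwards the rule continues arbitrarily.

Now run the monitor at rate $p$ under the blind order, with the same delivery times. Let $\tau$ be the number of labels at the alarm and $S_\tau$ their log-likelihood ratio. Sum Lemma A.2 over transcripts of length at most $n$, weighted by the probability that the monitor first alarms there. This gives

$$\mathbb E[T_k(S_\tau);\,\tau\le n]\le\beta\delta=\delta'.$$

Markov's inequality, Wald's identity and optional stopping now give, respectively,

$$\mathbb E\,T_k(S_\tau)\le\delta'+N/n,\qquad \mathbb ES_\tau\le IN,\qquad \mathbb Ee^{-S_\tau}\le1. \tag{6}$$

**A tangent line finishes the proof.** Let $\ell(y)=\delta'-f_k(g)(y-g)$ be the tangent to $T_k$ at $g$, and let $y_0$ solve $\ell(y_0)=1$. Since $f_k(g)\le T_k(g)=\delta'$,

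$$y_0\le g+1-1/\delta'<0 .$$

The hypothesis also gives $\delta'\le1/2$. So $g$ is at least the median of the Gamma law, which exceeds $k-1$.

The function $T_k$ is convex on $[k-1,\infty)$, so it lies above $\ell$ there. It is concave on $[0,k-1]$ and lies above $\ell$ at both endpoints. It equals $1$ on the negative half-line. Hence, for every real $y$,

$$T_k(y)\ge\min\{1,\ell(y)\}=\ell(y)-f_k(g)(y_0-y)_+\ge\ell(y)-f_k(g)e^{y_0-y}.$$

Take expectations at $y=S_\tau$ and use (6):

$$N/n\ \ge\ f_k(g)\,\big(g-IN-e^{y_0}\big).$$

Letting $n\to\infty$ gives $IN\ge g-e^{y_0}\ge g-e^{g+1-1/\delta'}$. ∎

### A.3 Proof of Theorem 3

**Part (a).** Fix $\zeta>0$ and a stake $\lambda\in(0,1/b)$ small enough that $\log\xi_t\le\zeta$. Let $Y_i$ be the sum of $i$ independent log-factors with this stake.

The mean-one martingale $e^{Y_i}$ tends to zero. Stopping it when $Y_i\ge y$ gives $\mathbb P(\max_iY_i\ge y)\ge e^{-y-\zeta}$ for $y\ge0$. Thus $\max_iY_i+\zeta$ stochastically dominates a standard exponential. Taking $\zeta$ small and then $n$ large, independent copies $H_1,\dots,H_k$ of $\max_{0\le i\le n}Y_i$ satisfy

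$$\mathbb P(H_1+\dots+H_k\ge\log x)\ge T_k(\log x)-\varepsilon .$$

Build the timetable recursively.

- A level-1 block has one idle query followed by $n$ *main* queries. All are labeled at once.
- For $j\ge2$, a level-$j$ block has $n$ main queries followed by $n+1$ level-$(j-1)$ blocks, numbered $0,\dots,n$. The label of main query $i$ arrives at the first step of sub-block $i$.

Use one level-$k$ block, and label all later queries at once. The immediately labeled queries form one queue. The main queries of each level $j\ge2$ form another. So the depth is at most $k$.

Call the outer block *active*. The bettor stakes $\lambda$ on the main queries of active blocks and zero elsewhere. After the main queries of an active block of level at least two, it computes their walk from the answer sets. It finds the first maximizer $i\in\{0,\dots,n\}$ and makes sub-block $i$ active.

Throughout that sub-block, exactly $i$ main labels of the parent have arrived, so the parent contributes its maximum to $\log W$. The active level-1 block passes through its own maximum. The $k$ walks are independent, because each starts at a time determined by earlier queries. Hence $\log W$ reaches a value distributed as $H_1+\dots+H_k$.

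**Part (b).** Choose $r$ with $b^{-r}\ge x$, and a chain of $m$ queries with finite, strictly decreasing arrival times. Stake $1/b$ along the chain until $r$ consecutive members have been misses. Stake zero afterwards and off the chain.

When the label of the first query in that run arrives, the whole run has arrived and no earlier member of the chain has. The wealth is then $b^{-r}$. The probability that such a run occurs tends to one as $m\to\infty$.

**Part (c), upper bound.** Fix a residue class of times modulo $D$, and cut time into windows $(u-D,u]$ with $u$ in that class. For $t\in(u-D,u]$, put $J_t=1$ if $a_t\le u$, and $J_t=2$ otherwise.

Every query up to $u-D$ has been labeled by time $u$. So $W_u=w_{1,u}\,w_{2,u-D}$, where empty products equal one. By Lemma A.1, an alarm at a time in this class has probability at most $T_2(\log x)=(1+\log x)/x$.

If $xb^D>1$, this can be improved. Let $E_t=\prod_{s\le t}\xi_s$, and let $\sigma$ be the first window endpoint with $E_\sigma\ge xb^D$. Each factor is at most $1/b$, so $W_u\le b^{-D}E_{u-D}$. An alarm at $u$ therefore requires $\sigma\le u-D$.

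Apply Lemma A.1 to the queries after $\sigma$. The conditional alarm probability is at most

$$T_2(\log(x/E_\sigma))\le(E_\sigma/x)\{1+D\log(1/b)\}.$$

Now use $\mathbb E[E_\sigma;\sigma<\infty]\le1$, and sum over the $D$ classes.

**Part (c), lower bound.** Use the transparent instance, with $m=\lfloor D/2\rfloor$ and $n=\lceil\log_{1/b}x\rceil$. Cut time into blocks with positions $0,\dots,2m$. For $i\le m$, the label at position $i$ arrives at position $2m-i$. Other labels arrive at once. All delays are at most $D$.

Stake $1/b$ at position $0$ of each block, and zero elsewhere, until one of these queries is covered. For $1\le r\le n$, this happens after exactly $n-r$ misses with probability $b^{n-r}(1-b)$. In that case, use the strategy of part (b) on positions $1,\dots,m$ of the same block, seeking a run of $r$ misses. Success produces wealth $b^{-n}\ge x$ before the label at position $0$ arrives.

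Suppose $2r\le m$ and $mb^r\le1$. Consider the $m-r$ events that a given position is covered and the next $r$ positions are misses. Any two are disjoint or independent, and their probabilities sum to $\mu=(m-r)(1-b)b^r\le1$. By Bonferroni's inequality, a run occurs with probability at least

$$\mu-\mu^2/2\ge m(1-b)b^r/4 .$$

Each integer $r$ between $\log_{1/b}m$ and $\min\{n,m/2\}$ thus contributes at least $m(1-b)^2b^n/4$, which is of order $D/x$. These contributions come from disjoint events. For $x\ge D^2$ and large $D$, the number of such integers is at least $\tfrac12\min\{n,m/2\}-1$, which is of order $\min\{D,\log x\}$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Replace $\xi_t$ by $\xi_t\mathbf 1_{G_t}$, at a cost of $\delta_{\rm cal}$. By (1), $\mathbb E[\xi_t\mid\mathcal F_t^{\rm pre}]\le1$ and $\mathbb E[\sqrt{\xi_t}\mid\mathcal F_t^{\rm pre}]\le\rho$, where

$$\rho=\max_{b^{(1)}\le b\le b^{(2)}}\Big\{b\sqrt{1-\kappa+\kappa/b}+(1-b)\sqrt{1-\kappa}\Big\}.$$

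Strict concavity of the square root gives $\rho<1$.

Take a deterministic set of $i$ queries. Conditioning in query order and applying Markov's inequality, the product of their factors reaches $x$ with probability at most $\min\{1/x,\rho^i/\sqrt x\}$. The delivered sets are deterministic and nested, so at most one has each size. Summing over $i$ gives $C(1+\log x)/x$.

**Part (b).** Let $\mu_j=\mathbb E[\xi\log\xi]$ in state $j$. With the strictly convex function $\psi(z)=(1-\kappa+z)\log(1-\kappa+z)$,

$$\mu_j=\psi(0)+b^{(j)}\{\psi(\kappa/b^{(j)})-\psi(0)\}.$$

Comparing chord slopes gives $\mu_1>\mu_2$, and Jensen's inequality gives $\mu_2>0$.

Put $\gamma=(\mu_1-\mu_2)/3$ and $L=\log x$, and let $K$ be a constant chosen below. Let $\mathcal V$ be the set of positive integers $v$ such that

$$s_v:=(L+K)/v\in[\mu_1+\mu_2+\gamma,\ 2\mu_1-\gamma].$$

For large $x$, this set has size of order $L$. Let $n=\max\mathcal V$.

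*The timetable and policy.* Serve queries $1,\dots,n$ in state 1, and deliver label $i$ at time $n+i$. Label all later queries at once. This timetable has depth two.

For $v\in\mathcal V$, *rule $v$* serves query $n+i+1$ in state 1 if $X_i:=\log W_{n+i}-is_v$ is negative, and in state 2 otherwise.

Positive correlation gives $\mathbb EZ<\mathbb E[\xi Z]$ in state 1. Fix $z$ strictly between these two numbers. After query $n$, the operator computes the first maximizer $\hat v$ of $\sum_{t\le v}(Z_t-z)$ over $0\le v\le n$. It follows rule $\hat v$ if $\hat v\in\mathcal V$, and stays in state 1 otherwise.

*A change of measure.* Fix $v\in\mathcal V$, and let $\mathbb P_v$ be the law when rule $v$ is followed regardless of $\hat v$. This law agrees with the actual one on $\{\hat v=v\}$.

Rule $v$ uses only delivered labels. So $(W_{n+i})_{i\le v}$ is a mean-one martingale under $\mathbb P_v$, for the filtration generated by the delivered queries. Define $d\widetilde{\mathbb P}_v=W_{n+v}\,d\mathbb P_v$.

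Under $\widetilde{\mathbb P}_v$, the indicators $Z_1,\dots,Z_n$ are independent. Their mean is above $z$ up to index $v$ and below $z$ afterwards. Seen from $v$, the partial sums in the two directions are independent walks with negative drift. Each stays strictly negative forever with positive probability. Hence $\widetilde{\mathbb P}_v(\hat v=v)\ge c_0>0$, with $c_0$ independent of $v$, $x$ and $K$.

*The wealth tracks its target.* Under $\widetilde{\mathbb P}_v$ and for $i<v$, the next increment of $\log W$ has conditional mean $\mu_1+\mu_j$ when state $j$ is used. So $X_{i+1}-X_i$ has conditional mean at least $\gamma$ when $X_i<0$, and at most $-\gamma$ otherwise. These increments are bounded uniformly in $v$, $x$ and $K$.

For a small constant $\epsilon>0$, the addition formula for $\cosh$ and the inequality $|\sinh|\ge\cosh-1$ give

$$\widetilde{\mathbb E}_v\cosh(\epsilon X_{i+1})\le(1-\epsilon\gamma/4)\,\widetilde{\mathbb E}_v\cosh(\epsilon X_i)+\epsilon\gamma/2 .$$

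Since $X_0=0$, induction gives $\widetilde{\mathbb E}_v\cosh(\epsilon X_v)\le2$.

Choose $K$ so that $2/\cosh(\epsilon K)\le c_0/2$. Then the event $\{\hat v=v,\ L\le\log W_{n+v}\le L+2K\}$ has $\widetilde{\mathbb P}_v$-probability at least $c_0/2$. Undoing the change of measure,

$$\mathbb P(\hat v=v,\ \text{alarm})\ge\frac{c_0e^{-2K}}{2x}.$$

These events are disjoint for different $v$. Summing over $\mathcal V$ proves the claim. ∎

## Appendix B: Related work

**Delayed outcomes.** Anderson (1964) and Hampson and Jennison (2013) design sequential tests with responses still pending. Henzi and Ziegel (2022) handle a fixed forecast lag with interleaved e-value products and a worst-case correction for pending outcomes. The imputation mentioned in Section 6 is in that spirit. Choe and Ramdas (2024) use adjusters to carry an e-process to a finer filtration. Our difficulty is different: the rearranged product can violate Ville's bound itself.

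**Selected labels.** Zhang et al. (2026) consider risk monitoring with periodically observed labels. Cao (2026) determines minimax delays when the monitor chooses which labels to buy. In Theorem 2, delivery is outside the monitor's control and may depend on undelivered labels.

**Techniques.** Kaufmann and Koolen (2021) multiply one martingale per bandit arm under predictable sampling, the structure also present in Lemma A.1. The expression $T_k(Y)+f_k(Y)(e^{Y-S}-1)$ in Lemma A.2 has the Azéma–Yor form, and the urn identity (3) is classical. For $k=1$, Theorem 2 is essentially Wald's (1947) bound. Reading bets in reverse, as in Theorem 3(b), produces Page's (1954) statistic. Theorem 4(b) uses drift analysis (Hajek, 1982) and a sum of changes of measure over locations, in the manner of Yakir and Pollak (1998).
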